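\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE\bf A Short Stability Proof for Disturbance\\[0.6ex]
Observer-Based Boundary Control of a\\[0.6ex]
Stochastic Heat Equation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:} Wu, Zhou, Deng and Guo stabilized a one-dimensional heat equation with scalar multiplicative noise and a boundary disturbance produced by an observable finite-dimensional linear system. Their closed loop is exponentially stable, in mean square and almost surely, when the constant noise intensity satisfies $\sigma^2<\min\{1/\mu_c,2(c-1)/3\}$. Here $c$ is the backstepping parameter and $\mu_c$ comes from a Lyapunov equation for the observer. We give a short proof that uses only finite-dimensional It\^o calculus. Each cosine coefficient of the transformed state solves a scalar linear equation, whose solution formula yields well-posedness and both kinds of stability. The proof needs only $\sigma^2<\min\{1/\mu_c,2c\}$, and the bound $2c$ cannot be increased for mean square stability.

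\vspace{3mm}
\noindent{\bf Keywords:} Stochastic heat equation; boundary control; disturbance observer; exponential stability; variation of constants.

\vspace{3mm}
\noindent{\bf AMS subject classifications:} 35K05, 60H15, 93B52, 93E15.

\section{Introduction}

A disturbance that enters a plant together with the control can be removed by estimating it and subtracting the estimate. This is the principle of disturbance observer-based control (DOBC). Wu, Zhou, Deng and Guo \cite{WZDG} carried it out for an anti-stable stochastic heat equation, combining a finite-dimensional observer with the backstepping method \cite{SK}. For noise intensities below an explicit threshold, their Theorems 3.7 and 3.8 give well-posedness of the closed loop and exponential stability, in mean square and almost surely.

The difficulty is that the estimation error is an It\^o process acting on the boundary. In \cite{WZDG} it is met three times. Well-posedness is obtained by lifting smooth boundary data into the domain (compare \cite{Lu}), proving an energy estimate with stopping times, and passing to a limit. Mean square stability takes a second lifting and a second energy estimate. Almost sure stability takes a third estimate, followed by the Burkholder--Davis--Gundy inequality, Chebyshev's inequality and the Borel--Cantelli lemma. We know of no other proof of these theorems.

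Two existing ideas allow a shorter route. The first is to expand in eigenfunctions without lifting the boundary input, as Karafyllis and Krstic \cite{KK} did for deterministic parabolic equations. The second is the classical exponential integrating factor for linear multiplicative noise; see \cite{BR} for its use in stochastic partial differential equations. Munteanu \cite{Mun} combined this factor with eigenfunction expansions to obtain local pathwise boundary stabilization. For the uncontrolled heat equation the factor gives both kinds of stability at once, as recalled in \cite[Facts 1.3 and 1.4]{HLP}. Modal designs for nonlinear noise are developed in \cite{WKF}.

We apply these two ideas to the closed loop of \cite{WZDG}. The controller, the finite-dimensional error system and its Lyapunov function all come from that paper, but none of its results is assumed. Our contributions are the following. a)~One scalar formula, estimated once in $L^2(\Omega)$ and once along paths, replaces the three arguments above. No lifting, smoothing of boundary data or infinite-dimensional It\^o formula is needed, nor any existence theorem for stochastic partial differential equations. b)~Of the two noise restrictions in \cite{WZDG}, $\sigma^2<1/\mu_c$ is kept, while $\sigma^2<2(c-1)/3$ is relaxed to $\sigma^2<2c$, which is necessary for mean square stability. c)~Under the hypotheses of \cite{WZDG}, its estimates are recovered with the same rate and the same constant.

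Section \ref{S2} describes the plant and the standard facts we use. Section \ref{S3} recalls the controller and states the results. Section \ref{S4} contains an explicit example, and Section \ref{S5} concludes. The stability proof occupies Appendices B and C. Appendix A justifies the deterministic backstepping transformation, and Appendix D compares constants with \cite{WZDG}.

\section{Problem formulation and preliminaries}\label{S2}

Write $H=L^2(0,1)$, with inner product $\ip{\cdot}{\cdot}$, and $H^1=H^1(0,1)$. The symbol $|\cdot|$ denotes the norm of $H$, a Euclidean norm, or an induced operator norm. Let $B$ be a scalar standard Brownian motion relative to the filtration of a complete filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},P)$. For a random element $f$ put $\|f\|=(\E|f|^2)^{1/2}$. Let $\mathcal W$ be the class of progressively measurable processes that belong to
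\[
C([0,T];L^2(\Omega;H))\cap L^2(0,T;L^2(\Omega;H^1))\quad\text{for every }T>0.
\]

The plant and the source of its disturbance are
\begin{equation}\label{plant}
\left\{\begin{array}{l}
dy=(y_{xx}+a(x)y)\,dt+\sigma y\,dB,\qquad 0<x<1,\\
y_x(0,t)=0,\qquad y_x(1,t)=u(t)+w(t),\qquad y(\cdot,0)=y_0,\\
\dot\xi=A\xi,\qquad w=C\xi,
\end{array}\right.
\end{equation}
where $a\in H$, $\sigma\in\mathbb R$, $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{1\times n}$. The control $u$ has no access to $\xi$.

\medskip
{\bf Assumption (A1).} The pair $(A,C)$ is observable.
\medskip

Fix a design parameter $c>0$ and set
\[
\phi_0=1,\qquad \phi_j(x)=\sqrt2\cos(j\pi x)\quad(j\ge1),\qquad \lambda_j=c+j^2\pi^2\quad(j\ge0).
\]
The $\phi_j$ form an orthonormal basis of $H$, and their span is dense in $H^1$. A function $f\in H$ lies in $H^1$ exactly when $\sum_j\lambda_j\ip{f}{\phi_j}^2$ is finite, and this sum then equals $|f'|^2+c|f|^2$.

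Besides It\^o's formula in finite dimensions, we use three textbook facts \cite{KS,Mao}.
\begin{itemize}
\item[(F1)] A finite-dimensional linear It\^o equation with constant coefficients and a square integrable $\mathcal F_0$-measurable initial value has a unique solution. It is continuous both along paths and in mean square.
\item[(F2)] A nonnegative continuous local martingale with integrable initial value is a supermartingale, and almost all its paths are bounded on $[0,\infty)$.
\item[(F3)] Almost surely $B(t)/t\to0$, and hence $B^*(t):=\max_{s\le t}|B(s)|=o(t)$, as $t\to\infty$.
\end{itemize}

\section{The DOBC boundary control and main results}\label{S3}

We first recall the design of \cite{WZDG}. On $G=\{0\le\zeta\le x\le1\}$ let $k$ solve
\begin{equation}\label{kernel}
k_{xx}-k_{\zeta\zeta}=q(\zeta)k,\qquad k_\zeta(x,0)=0,\qquad k(x,x)=-\frac12\int_0^xq(s)\,ds,
\end{equation}
where $q=a+c$. For nonsmooth $a$ this is understood in the integrated form \eqref{volterra}. Define
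\begin{align*}
(\Lambda f)(x)&=f(x)-\int_0^xk(x,\zeta)f(\zeta)\,d\zeta,\\
\mathcal Kf&=k(1,1)f(1)+\int_0^1k_x(1,\zeta)f(\zeta)\,d\zeta,\\
\mathcal A(f,\psi)&=\ip{f'}{\psi'}-\ip{af}{\psi}-\psi(1)\mathcal Kf.
\end{align*}
The next lemma is the usual backstepping identity in weak form. In it, $\Lambda^*$ is the adjoint of $\Lambda$ in $H$.

\begin{lemma}\label{Lback}
For every $a\in H$ the kernel $k$ exists and is unique, and $\mathcal K$ is bounded on $H^1$. The operators $\Lambda$ and $\Lambda^*$ are automorphisms of both $H$ and $H^1$. For $f,\phi\in H^1$,
\begin{equation}\label{back}
\mathcal A(f,\Lambda^*\phi)=\ip{(\Lambda f)'}{\phi'}+c\ip{\Lambda f}{\phi},\qquad(\Lambda^*\phi)(1)=\phi(1).
\end{equation}
\end{lemma}
{\bf Proof.} This is shown in Appendix A.

\medskip
By (A1) we may fix $L\in\mathbb R^{n\times1}$ such that $A+LC$ is Hurwitz. With $z=\Lambda y$ and $Z=\ip{z}{\cos(\pi\,\cdot)}$, the observer and the control are
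\begin{equation}\label{control}
\dot\vartheta=A\vartheta+(AL+\lambda_1L)Z,\qquad\widehat w=C(\vartheta+LZ),\qquad u=\mathcal Ky-\widehat w.
\end{equation}
Together, \eqref{plant} and \eqref{control} form the closed loop (3.25) of \cite{WZDG}. Throughout, the initial values $y_0$, $\xi(0)$ and $\vartheta(0)$ are arbitrary square integrable $\mathcal F_0$-measurable random elements of $H$, $\mathbb R^n$ and $\mathbb R^n$.

\begin{definition}
A weak solution of the closed loop is a pair $(y,\vartheta)$ with these initial values such that $y\in\mathcal W$, \eqref{control} holds, and for every $\psi\in H^1$
\begin{equation}\label{weak}
d\ip{y}{\psi}=\big[-\mathcal A(y,\psi)+\psi(1)(w-\widehat w)\big]dt+\sigma\ip{y}{\psi}\,dB
\end{equation}
holds in integrated form. Modifications of a process are identified.
\end{definition}

Introduce the modes $z_j=\ip{z}{\phi_j}$ and the estimation error $\eta=\vartheta+LZ-\xi$. Then $Z=z_1/\sqrt2$ and $w-\widehat w=-C\eta$. Put
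\[
X=\begin{bmatrix}Z\\ \eta\end{bmatrix},\qquad
M=\begin{bmatrix}-\lambda_1&C\\0&A+LC\end{bmatrix},\qquad
b=\begin{bmatrix}1\\L\end{bmatrix}.
\]

\begin{lemma}\label{Lmodes}
A pair $(y,\vartheta)$ with the given initial values is a weak solution if and only if $z\in\mathcal W$ and
\begin{align}
dz_j&=-\big[\lambda_jz_j+\phi_j(1)C\eta\big]dt+\sigma z_j\,dB,\qquad j\ge0,\label{modes}\\
dX&=MX\,dt+\sigma bZ\,dB.\label{X}
\end{align}
\end{lemma}
{\bf Proof.} By Lemma \ref{Lback}, $y\in\mathcal W$ if and only if $z\in\mathcal W$, and \eqref{weak} with $\psi=\Lambda^*\phi_j$ is \eqref{modes}. These test functions suffice, because their span is dense in $H^1$ and each integrated term of \eqref{weak} is continuous in probability with respect to $\psi\in H^1$. Since $\phi_1(1)=-\sqrt2$, the case $j=1$ of \eqref{modes} is the first row of \eqref{X}. Given that row,
\[
d\eta-(A+LC)\eta\,dt-\sigma LZ\,dB=d\vartheta-\big[A\vartheta+(AL+\lambda_1L)Z\big]dt,
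\]
so the remaining rows are equivalent to the observer equation. \hfill$\Box$

\medskip
Since $M$ is Hurwitz, the equation $M^\top Q_c+Q_cM=-I$ has a unique solution $Q_c$, which is positive definite. Set
\[
\mu_c=b^\top Q_cb,\qquad
\gamma=\frac{1-\mu_c\sigma^2}{\lambda_{\max}(Q_c)},\qquad
m=|C|\,\|X(0)\|\sqrt{\frac{\lambda_{\max}(Q_c)}{\lambda_{\min}(Q_c)}}.
\]
The matrix $Q_c$ and the number $\mu_c$ are those of \cite[(3.16), (3.17)]{WZDG}.

\begin{lemma}\label{Lerror}
If $\mu_c\sigma^2<1$, the solution of \eqref{X} satisfies
\[
\sup_{t\ge0}e^{\gamma t/2}\|C\eta(t)\|\le m,\qquad
\overline m:=\sup_{t\ge0}e^{\gamma t/2}|C\eta(t)|<\infty\quad\text{almost surely.}
\]
\end{lemma}
{\bf Proof.} This is shown in Appendix B.

\medskip
Our conditions on the noise intensity $\sigma$ and the decay rate $\theta$ are
\begin{equation}\label{cond}
\sigma^2<\min\{1/\mu_c,\,2c\},\qquad 0<\theta\le\gamma,\qquad\theta<2c-\sigma^2.
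\end{equation}
The first condition guarantees that such a $\theta$ exists. Under \eqref{cond} define
\[
d_j=\lambda_j-\frac{\sigma^2+\theta}{2}>0,\qquad
g_j=\frac{|\phi_j(1)|}{d_j}=O(j^{-2}),\qquad
g=\Big(\sum_{j\ge0}g_j^2\Big)^{1/2}.
\]

\begin{theorem}\label{Tms}
Assume (A1) and \eqref{cond}. Then the closed loop \eqref{plant}, \eqref{control} has a unique weak solution, and
\[
\E|y(t)|^2\le\Gamma_\theta e^{-\theta t}\quad(t\ge0),\qquad
\Gamma_\theta=|\Lambda^{-1}|^2\big(\|\Lambda y_0\|+gm\big)^2.
\]
\end{theorem}

\begin{theorem}\label{Tas}
Assume (A1) and \eqref{cond}. Then $y$ has a version with continuous paths in $H$, and this version satisfies
\[
\limsup_{t\to\infty}\frac1t\log|y(t)|\le-\frac\theta2\quad\text{almost surely.}
\]
\end{theorem}
{\bf Proof.} Both theorems are proved in Appendix C.

\medskip
To recover the statements of \cite{WZDG}, put $\kappa=2c-2-3\sigma^2$. The rate used there is $\theta^*=\min\{\kappa,\gamma\}$ if $\kappa\ne\gamma$, and any fixed $\theta^*\in(0,\kappa)$ if $\kappa=\gamma$.

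\begin{corollary}[{\cite[Theorems 3.7 and 3.8]{WZDG}}]\label{Cor}
Assume (A1) and $\sigma^2<\min\{1/\mu_c,2(c-1)/3\}$. Then Theorems \ref{Tms} and \ref{Tas} hold with $\theta=\theta^*$. Moreover, $\Gamma_{\theta^*}$ is at most the constant $\Gamma^*$ of \cite{WZDG}.
\end{corollary}
{\bf Proof.} We have $0<\theta^*\le\gamma$ and $\theta^*\le\kappa<2c-\sigma^2$, so \eqref{cond} holds. The two explicit constants are compared in Appendix D. \hfill$\Box$

\begin{remark}\rm
It is observed in \cite[Remark 3.12]{WZDG} that a stochastic convolution with the boundary control operator is hard to handle. No such convolution occurs here. The process $\eta$ is never differentiated in the treatment of the heat equation, so it enters each mode through an ordinary time integral.
\end{remark}

\section{An explicit example}\label{S4}

Take $y_0=\Lambda^{-1}\phi_0$ and $\vartheta(0)=\xi(0)$, so that $X(0)=0$. By Lemma \ref{Lmodes}, for every $\sigma$ a weak solution is given by $\vartheta=\xi$ and
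\[
y(t)=e^{\sigma B(t)-(c+\sigma^2/2)t}y_0,\qquad\text{with}\qquad
\E|y(t)|^2=e^{-(2c-\sigma^2)t}|y_0|^2.
\]
Thus mean square exponential stability requires $\sigma^2<2c$, and its rate cannot exceed $2c-\sigma^2$.

For a concrete design, consider a constant disturbance, with $n=1$, $A=0$ and $C=1$. Choose $L=-1$ and $c=1/2$. The entries of $Q_c$ are
\[
Q_{11}=\frac1{2\lambda_1},\qquad Q_{12}=\frac{Q_{11}}{\lambda_1+1},\qquad Q_{22}=Q_{12}+\frac12,
\]
so $\mu_c=\frac12+\frac1{2(\lambda_1+1)}<1$. By Theorem \ref{Tms} and the solution above, this closed loop is mean square exponentially stable if and only if $|\sigma|<1$. The condition of \cite{WZDG} does not cover this design, since it requires $c>1$.

\section{Concluding remarks}\label{S5}

In cosine coordinates, the closed loop of \cite{WZDG} is a finite-dimensional linear system that drives a sequence of scalar equations. For $\sigma^2<\min\{1/\mu_c,2c\}$, the $j$th equation has gain $O(j^{-2})$, and summing over $j$ proves well-posedness and both kinds of exponential stability. The argument relies on $\sigma$ being independent of $x$, since otherwise the noise couples the modes. We do not claim that the restriction $\sigma^2<1/\mu_c$, or the almost sure rate, is optimal.

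\appendix
\bigskip
\setcounter{section}{1}\setcounter{equation}{0}
\noindent{\bf APPENDIX A: Proof of Lemma \ref{Lback}.}
For $a\in C^1[0,1]$ the lemma is classical \cite{SK}. For general $a\in H$ the kernel need not be $C^2$, so we include the construction and an approximation argument of the kind used in \cite[Section 5.1]{Cam}.

Extend $k$ evenly in $\zeta$ and write $k(x,\zeta)=K(\frac{x+\zeta}2,\frac{x-\zeta}2)$. On the triangle $D=\{\alpha,\beta\ge0,\ \alpha+\beta\le1\}$, problem \eqref{kernel} integrates to
\begin{equation}\label{volterra}
K(\alpha,\beta)=-\frac12\int_0^\alpha q-\frac12\int_0^\beta q+\int_0^\alpha\!\!\int_0^\beta q(|s-r|)K(s,r)\,dr\,ds.
\end{equation}
The $i$th power of the double integral operator has norm at most $(2|q|_{L^1})^i/i!$ on $C(D)$. Hence \eqref{volterra} has a unique continuous solution, which is symmetric and depends continuously on $q\in H$. Differentiation gives
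\[
K_\alpha(\alpha,\beta)=-\frac12q(\alpha)+\int_{\alpha-\beta}^{\alpha}q(|s|)K(\alpha,\alpha-s)\,ds,
\]
and symmetrically for $K_\beta$. The last integral belongs to $C(D)$ and depends continuously on $q$. Therefore $k_x,k_\zeta\in L^2(G)$ and $k_x(1,\cdot)\in H$ are well defined and depend continuously on $a\in H$. In particular, $\mathcal K$ is bounded on $H^1$. If $a\in C^1[0,1]$, the same formula shows that $k\in C^2(G)$ and that \eqref{kernel} holds classically.

We have $(\Lambda^*\phi)(\zeta)=\phi(\zeta)-\int_\zeta^1k(x,\zeta)\phi(x)\,dx$, so $(\Lambda^*\phi)(1)=\phi(1)$. Both $\Lambda$ and $\Lambda^*$ are invertible on $H$, being Volterra operators of the second kind with bounded kernels. By Leibniz's rule, $I-\Lambda$ and $I-\Lambda^*$ are bounded from $H$ to $H^1$, with continuous dependence on $a$. The identity $\Lambda^{-1}=I+(I-\Lambda)\Lambda^{-1}$ then shows that $\Lambda$ is an automorphism of $H^1$, and the same holds for $\Lambda^*$.

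Let $a\in C^1[0,1]$ and let $f$ lie in the span of the $\phi_j$. Two integrations by parts and \eqref{kernel} give
\begin{align*}
(\Lambda f)''-\Lambda(f''+qf)={}&-\Big[2\frac{d}{dx}k(x,x)+q(x)\Big]f(x)+k_\zeta(x,0)f(0)\\
&-\int_0^x\big(k_{xx}-k_{\zeta\zeta}-q(\zeta)k\big)f(\zeta)\,d\zeta=0.
\end{align*}
Also $(\Lambda f)'(0)=0$ and $(\Lambda f)'(1)=-\mathcal Kf$. Pairing with $\phi\in H^1$ and integrating by parts yields \eqref{back}. Both sides of \eqref{back} are continuous in $(a,f)\in H\times H^1$, so the general case follows by density. \hfill$\Box$

\bigskip
\setcounter{section}{2}\setcounter{equation}{0}
\noindent{\bf APPENDIX B: Proof of Lemma \ref{Lerror}.}
We apply the classical supermartingale argument to $V=X^\top Q_cX$. By It\^o's formula,
\[
dV=\big(-|X|^2+\mu_c\sigma^2Z^2\big)dt+2\sigma Z\,b^\top Q_cX\,dB.
\]
The drift is at most $-(1-\mu_c\sigma^2)|X|^2\le-\gamma V$. Hence
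\[
0\le e^{\gamma t}V(t)\le N(t):=V(0)+2\sigma\int_0^te^{\gamma s}Z\,b^\top Q_cX\,dB.
\]
By (F2), $\E N(t)\le\E V(0)\le\lambda_{\max}(Q_c)\|X(0)\|^2$, and $\sup_tN(t)<\infty$ almost surely. Both claims follow from $|C\eta|^2\le|C|^2V/\lambda_{\min}(Q_c)$. \hfill$\Box$

\bigskip
\setcounter{section}{3}\setcounter{equation}{0}
\noindent{\bf APPENDIX C: Proof of Theorems \ref{Tms} and \ref{Tas}.}

{\bf Step 1: Solving the modes.} The initial data determine $X(0)$ and $z_j(0)=\ip{\Lambda y_0}{\phi_j}$. By (F1), equation \eqref{X} determines $X$, and \eqref{modes} then determines each $z_j$. In view of Lemma \ref{Lmodes}, this proves uniqueness.

For existence, take these solutions. We have $z_1=\sqrt2Z$, since both sides solve the same scalar equation with the same initial value. By Lemma \ref{Lmodes}, $y=\Lambda^{-1}z$ and $\vartheta=\eta+\xi-LZ$ will form a weak solution once we show that $z=\sum_jz_j\phi_j$ belongs to $\mathcal W$.

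For $s\le t$ put $R(t,s)=e^{\sigma(B(t)-B(s))-\sigma^2(t-s)}$. Solving \eqref{modes} with the integrating factor $e^{(\lambda_j+\sigma^2/2)t-\sigma B(t)}$ gives
\begin{equation}\label{key}
e^{\theta t/2}z_j(t)=e^{-d_jt}R(t,0)z_j(0)-\phi_j(1)\int_0^te^{-d_j(t-s)}R(t,s)\,e^{\theta s/2}C\eta(s)\,ds.
\end{equation}
We estimate this formula twice, each time using $\theta\le\gamma$, Lemma \ref{Lerror} and $\int_0^te^{-d_j(t-s)}ds\le1/d_j$.

{\bf Step 2: The estimate along paths.} Since $R(t,s)\le e^{2|\sigma|B^*(t)}$, formula \eqref{key} gives, almost surely for all $j$ and $t$,
\[
e^{\theta t/2}|z_j(t)|\le e^{2|\sigma|B^*(t)}\big(|z_j(0)|+g_j\overline m\big).
\]
The terms in parentheses are square summable. So the series for $z$ converges in $H$, uniformly on bounded time intervals, to a continuous adapted process, and
\[
|y(t)|\le|\Lambda^{-1}|\big(|\Lambda y_0|+g\overline m\big)\,e^{-\theta t/2+2|\sigma|B^*(t)}.
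\]
By (F3), this implies the bound of Theorem \ref{Tas}.

{\bf Step 3: The estimate in mean square.} The variable $R(t,s)$ is independent of $\mathcal F_s$, and $\E R(t,s)^2=1$. Minkowski's inequality applied to \eqref{key} therefore gives
\begin{equation}\label{ms}
e^{\theta t/2}\|z_j(t)\|\le e^{-d_jt}\|z_j(0)\|+g_jm.
\end{equation}
So the series also converges in $L^2(\Omega;H)$, uniformly in $t$, and $z$ is continuous in mean square. Taking the $\ell^2$ norm in $j$ gives $e^{\theta t/2}\|z(t)\|\le\|\Lambda y_0\|+gm$, which implies the bound of Theorem \ref{Tms}. Finally, \eqref{ms} gives
\[
\int_0^T\sum_j\lambda_j\|z_j(t)\|^2dt\le\sum_j\frac{\lambda_j}{d_j}\|z_j(0)\|^2+2Tm^2\sum_j\lambda_jg_j^2<\infty,
\]
because $\lambda_j/d_j$ is bounded and $\lambda_jg_j^2=O(j^{-2})$. Thus $z\in\mathcal W$. \hfill$\Box$

\bigskip
\setcounter{section}{4}\setcounter{equation}{0}
\noindent{\bf APPENDIX D: The constant in Corollary \ref{Cor}.}
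This computation plays no part in the stability proof. It only checks that our prefactor is no larger than the one in \cite[(5.29)]{WZDG}. Let $\bar l$ be the maximum modulus of the Volterra kernel of $\Lambda^{-1}-I$, and let $h=\|\Lambda y_0+\frac{x^2}2C\eta(0)\|$. In our notation that prefactor is
\[
\Gamma^*=(1+\bar l^{\,2})\big(4h^2+(1+4p/\delta)m^2\big).
\]
Here $\delta=|\kappa-\gamma|$ if $\kappa\ne\gamma$, $\delta=e(\kappa-\theta^*)$ if $\kappa=\gamma$, and
\[
p\,|C|^2=\max\Big\{\big[(1+\tfrac c2)^2+\tfrac34\sigma^2\big]|C|^2+\tfrac14|C(A+LC)|^2,\ \tfrac34\sigma^2|CL|^2\Big\}.
\]

The identity $|v|^2=-2v^\top Q_cMv$ shows that every singular value of $M$ is at least $\gamma/2$. Multiplying $M$ on the left by $(0,C)$ thus gives $|C(A+LC)|\ge\gamma|C|/2$. Since $c\ge1+\kappa/2$, we obtain
\[
p\ge\big(\tfrac32+\tfrac\kappa4\big)^2+\tfrac{\gamma^2}{16}.
\]
By the inequality of arithmetic and geometric means, this is at least $\frac34\max\{\kappa,\gamma\}$, and at least $1.8\kappa$ when $\kappa=\gamma$. In both cases $1+4p/\delta\ge3.6$.

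For $\theta=\theta^*$ we have $d_j\ge1+j^2\pi^2$, so $g^2\le1+2\sum_{j\ge1}(j\pi)^{-4}=46/45$. Also $\|\Lambda y_0\|\le h+m/\sqrt{20}$. Since $f\mapsto\int_0^xf$ has norm $2/\pi$ on $H$, we have $|\Lambda^{-1}|\le1+2\bar l/\pi$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Gamma_{\theta^*}&\le(1+2\bar l/\pi)^2(h+1.24m)^2\\
&\le\Big(1+\frac4{\pi^2}\Big)\Big(\frac14+\frac{1.24^2}{3.6}\Big)(1+\bar l^{\,2})(4h^2+3.6m^2)\le\Gamma^*,
\end{align*}
because the product of the two numerical factors is less than $0.96$. \hfill$\Box$

\end{document}
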